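# The exact cost of the ambient dimension for neural networks on manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the size of a neural net must depend on the ambient dimension $m$ when it uniformly approximates a smooth function on a $d$-dimensional manifold $\Gamma\subset\mathbb R^m$ of bounded volume and reach at least 1. The standard constructions use at least $m$ weights. We show that the worst-case number of weights is independent of $m$ for $d\le3$, has order $\log^* m$ for $d=4$, and has order $\log\log m$ for $d\ge5$. Up to logarithms of the accuracy, this cost is simply added to the usual intrinsic one. The same method gives a sharp Whitney theorem for coordinate projections: the number of coordinates needed to embed $\Gamma$ has order $1$, $\log^*m$ and $\log\log m$ for $d=1$, $d=2$ and $d\ge3$, respectively.

## 1 Introduction

A common explanation for the success of neural networks on high-dimensional data is that the data lie on a manifold $\Gamma\subset\mathbb R^m$ of dimension $d\ll m$. Shaham, Cloninger and Coifman [23] turned this explanation into an approximation theorem. They approximate a $C^2$ function on $\Gamma$ to accuracy $\epsilon$ by a sparsely connected network with $O(V(\epsilon^{-d/2}+m))$ units, where $V$ is the number of charts in an atlas. The ambient dimension thus leaves the exponent and survives as an additive term.

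The first term is by now well understood. The second is easily taken for granted, since a network that looks at all its inputs has at least $m$ weights. However, the coordinates of a point of $\Gamma$ are highly redundant, and a network is free to ignore most of them. This raises the question of whether the ambient dimension has any cost at all, and if so, what it is.

### 1.1 The contribution of this work

We answer this question with matching upper and lower bounds.

**Theorem 1.1 (informal version).** *Let $\Gamma\subset\mathbb R^m$ be a compact connected $d$-dimensional manifold of bounded volume and reach at least 1, and let $f$ have bounded $C^2$ norm on $\Gamma$. Put*
$$\lambda(m)=\begin{cases}1,& d\le3,\\ \log^*m,& d=4,\\ \log\log m,& d\ge5.\end{cases}$$
*Then $f$ is uniformly approximated to accuracy $\epsilon$ by a ReLU network with*
$$O\big((\epsilon^{-d/2}+\lambda(m))\log^2(1/\epsilon)\big)$$
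*nonzero weights. For fixed small $\epsilon$ the order $\lambda(m)$ cannot be improved, at any depth and with any activation function.*

No incoherence between $\Gamma$ and the coordinate axes is assumed. The formal version, Theorem 5.1, also tracks the size of the atlas. It covers manifolds with $r$ bounded derivatives, for which the critical dimension is $2r$. We prove two further results:

- For fixed $\epsilon$, one hidden layer already attains the order $\lambda(m)$. The bound $\log\log m$ holds on every set with polynomial covering numbers (Theorem 5.2).
- We find the worst-case number of coordinates needed to locate every point of $\Gamma$ to within $\epsilon\ge0$ (Theorem 5.3). With $t=\min\{m,1/\epsilon\}$, its order is as follows. The case $\epsilon=0$ is the embedding theorem.

| $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| $1$ | $\log^*t$ | $\log\log t$ | $\log^*m+\log\log t$ | $\log\log m$ |

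The threshold comes from the Sobolev embedding. A curvature bound gives a typical coordinate function two derivatives in $L_2$, and this controls its values only when $d<4$. From $d=4$ on, each coordinate can be corrupted on a small set, and these sets can be arranged so that any few of them meet. We group the scales into blocks, in each of which only boundedly many randomly chosen coordinates can be corrupted at any one point. The number of blocks is $\lambda(m)$.

### 1.2 The structure of this manuscript

Section 2 discusses earlier work, and Section 3 collects definitions and tools. Section 4 builds the network and presents the manifolds that show it to be optimal. Section 5 states and proves the size bounds, and Section 6 concludes. The longer proofs are in the appendices.

### 1.3 Notation

We fix integers $d\ge1$, $r\ge2$ and reals $s\in[1,r]$, $K\ge1$. The positive constants $C,c$ depend only on these four numbers and may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and Hilbert–Schmidt for matrices, and $\operatorname{avg}$ denotes an average. Logarithms are to base 2, and $\log^*t$ is the number of times that $\log$ must be applied to $t$ to reach a value at most 1. For an integer $\rho\ge1$ and $t\ge1$, put
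$$\lambda_\rho(t)=\begin{cases}1,& d<2\rho,\\ 1+\log^*t,& d=2\rho,\\ \log\log(t+3),& d>2\rho.\end{cases}$$

## 2 Related work

The result of [23] was extended to Hölder functions by Schmidt-Hieber [22] and by Chen, Jiang, Liao and Zhao [6]. The networks of [6] have logarithmic depth and $O(\epsilon^{-d/s}\log\frac1\epsilon+m\log\frac m\epsilon)$ weights. Nakada and Imaizumi [19] and Nagler and Langer [18] treat sets of small Minkowski dimension, and Cloninger and Klock [7] treat tubes around manifolds. These works optimize the dependence on $\epsilon$, and their networks read all $m$ inputs.

Random projections embed a manifold in a dimension independent of $m$ [2], and have been used to shrink networks [5]. Such projections, including the sparse ones of [4], still involve every coordinate. Recovery of a nonlinear model from sampled coordinates is analyzed in [11] under a weighted sup-norm condition, which is a form of incoherence. Otto and Rowley [21] give greedy algorithms for choosing sensors that separate the secants of a data set.

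The closest result is the sampling theorem of Dolbeault, Krieg and Ullrich [10, Theorem 3]. It bounds the error of linear recovery from point values when the Kolmogorov widths lie in $\ell_p$ for some $p<2$. The widths of our manifolds decay like $n^{-r/d}$. For $d<2r$ and bounded $V$, it therefore already implies that $O(\epsilon^{-d/r})$ coordinates locate a point to within $\epsilon$. When the widths are not square summable, no such comparison holds in general [15, 10]. This is the range $d\ge2r$, in which we find the exact growth in $m$.

Several of our tools are borrowed. These are leverage score sampling [24, 8], the median trick [1, 17], iterated clipping [16], and telescoping of the Poincaré inequality [14]. The lower bound in the critical dimension uses the classical logarithmic cutoff function. The new ingredients are the count of failures by blocks of scales, the repair step of Section 4.3, and the manifolds of Section 4.5.

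## 3 Preliminaries

### 3.1 Compact manifolds in $\mathbb R^m$

**Definition 3.1.** A set $\Gamma\subset\mathbb R^m$ belongs to $\mathcal M(m,V)$ if there are $C^r$ maps $\gamma_1,\dots,\gamma_V:[0,1]^d\to\Gamma$, called **charts**, such that:

1. $\|\gamma_i\|\le KV$, and $\|\partial^\alpha\gamma_i\|\le K$ for $1\le|\alpha|\le r$;
2. $\|\gamma_i(u)-\gamma_i(v)\|\ge\|u-v\|/K$;
3. for each $x\in\Gamma$, the image of a single chart contains all $y\in\Gamma$ with $\|y-x\|<1/K$.

Consider a closed connected $C^2$ submanifold of reach at least 1 and volume $v$. After a translation it satisfies this definition with $r=2$, $K=K(d)$ and $V\le C(d)v$. The charts are the usual graphs over tangent planes [12, 20].

**Definition 3.2.** Let $k=\lceil s\rceil-1$. We write $f\in\mathcal C^s(\Gamma)$ if the derivatives of each $f\circ\gamma_i$ of orders $0,\dots,k$ are bounded by 1, and those of order $k$ are Hölder continuous with exponent $s-k$ and constant 1.

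Such an $f$ is $C$-Lipschitz in the Euclidean metric. A **secant** is a difference of two points of $\Gamma$. A **tangent space** is the range of some $D\gamma_i(u)$. The next lemma is similar to [13, Lemma 3.3].

**Lemma 3.3.** *For $\Gamma\in\mathcal M(m,V)$ there is an orthogonal projection $P$ of rank at most $CV$ such that $\|Pv\|\ge\|v\|/2$ for every secant and every tangent vector $v$.*

*Proof.* Project onto the span of all $\gamma_i(w)$ and $\partial_l\gamma_i(w)$, with $w$ in a grid of mesh $t$. Then $(I-P)\gamma_i$ and $(I-P)D\gamma_i$ are bounded by $Ct$. The first bound gives $\|(I-P)v\|\le Ct\|v\|$ for secants of length at least $1/K$. The second gives the same for tangent vectors, and for shorter secants, whose ends lie in one chart. Take $t$ to be a small constant. ∎

### 3.2 Rectifier networks

A network is a directed acyclic graph. Each hidden unit applies $\operatorname{rect}(t)=\max\{0,t\}$ to an affine function of its predecessors, and the outputs are affine. The **size** is the number of nonzero weights and biases, which are arbitrary reals. The **depth** is the length of the longest path.

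Two rectifiers compute the identity, and also $\operatorname{clip}_M(t)=\max\{-M,\min\{t,M\}\}$. The maximum of $n$ numbers takes size $O(n)$ and depth $O(\log n)$. Their median takes size $O(n^2)$ and depth $O(n)$, by sorting. We use three published facts:

- A polynomial with bounded degree and coefficients is approximated on $[-1,1]^d$ to accuracy $\sigma\le\frac12$ with size and depth $O(\log\frac1\sigma)$. This follows from [25, Proposition 3].
- The signs of the networks on a fixed graph with $W$ parameters and depth $L$ have VC dimension $O(WL\log 2W)$ [3].
- Finite sums $\sum_ic_i\operatorname{clip}_1(\langle w_i,y\rangle+\beta_i)$ are dense in the continuous functions on any compact subset of a Euclidean space [9].

**Lemma 3.4.** *Let $M\ge2\beta>0$. There is a network of size $O(n\log\frac M\beta)$ and depth $O(\log\frac M\beta)$ with the following property. If at least $7/8$ of its inputs $t_1,\dots,t_n$ lie within $\beta$ of some $y\in[-M,M]$, then its output lies within $2\beta$ of $y$.*

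*Proof.* Put $y_0=0$, $M_0=M$ and
$$y_{j+1}=y_j+\frac1n\sum_k\operatorname{clip}_{M_j}(t_k-y_j),\qquad M_{j+1}=\frac{M_j}4+\beta .$$
If $|y-y_j|\le M_j$, then $7/8$ of the summands are within $\beta$ of $y-y_j$, and the others are within $2M_j$. Hence $|y-y_{j+1}|\le M_{j+1}$. Finally, $M_j\le4^{-j}M+\frac43\beta$. ∎

### 3.3 Sampling coordinates

**Lemma 3.5.** *Let $P$ be an orthogonal projection of rank $D\ge1$ on $\mathbb R^m$. For every $k$ there is a random $k\times m$ matrix $R$, with one nonzero entry in each row, such that for all $v$*
$$\mathbb E\|Rv\|^2=\|v\|^2,\qquad \mathbb E\|PR^TRv-Pv\|^2\le\frac{2D}k\|v\|^2 .$$

*Proof.* Let $p_j=\frac12(\|Pe_j\|^2/D+1/m)$. Draw $j_1,\dots,j_k$ independently from this distribution, and set $(Rv)_l=v_{j_l}/\sqrt{kp_{j_l}}$. The first identity is immediate. The vector $PR^TRv$ is an average of $k$ independent vectors with mean $Pv$ and second moment $\sum_jv_j^2\|Pe_j\|^2/p_j\le2D\|v\|^2$. ∎

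We often use Hoeffding's inequality in the following form. An event of probability at least $0.95$ occurs in at least $90\%$ of $B$ independent trials, except with probability $e^{-B/200}$. Percentages below always mean "at least".

## 4 Approximating functions on manifolds from a few coordinates

The construction has four steps:

1. We build a random sketch $\mathbb R^m\to\mathbb R^d$ that reads $O(V)$ coordinates (Section 4.1).
2. We bound the number of independent sketches that can fail at a single point (Section 4.2).
3. We repair each sketch by a vote among $O(\lambda_r(m))$ similar ones (Section 4.3).
4. We compute $f$ from the repaired sketches, at a cost independent of $m$ (Section 4.4).

Section 4.5 shows that the count in step 2 is sharp. Until then, $\Gamma\in\mathcal M(m,V)$ is fixed.

### 4.1 Constructing a sparse sketch

**Lemma 4.1.** *There is a random $d\times m$ matrix $S$ with at most $CV$ nonzero columns such that*
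$$\mathbb E\|Sv\|^2\le\|v\|^2\quad\text{for all }v\in\mathbb R^m. \tag{1}$$
*Moreover, if $T$ is a tangent space or the span of a secant, then with probability at least $0.99$ we have $\|Sv\|\ge c\|v\|$ for all $v\in T$.*

*Proof.* Take $P$ from Lemma 3.3, of rank $D$, and take $R$ from Lemma 3.5 with $k=CD$. Sum the moment bounds over an orthonormal basis of $T$ and apply Markov's inequality. With probability at least $0.995$, all unit vectors $v\in T$ satisfy $\|PR^TRv-Pv\|\le\frac14$ and $\|RPv\|\le C$. Then
$$C\|Rv\|\ge\langle Rv,RPv\rangle=\langle PR^TRv,Pv\rangle\ge\|Pv\|\big(\|Pv\|-\tfrac14\big)\ge\tfrac18 .$$
Let $S=GR$, where $G$ is an independent $d\times k$ Gaussian matrix with entries of variance $1/d$. This gives (1). The restriction of $G$ to $R(T)$ is a Gaussian matrix with $d$ rows and at most $d$ columns. Its least singular value therefore exceeds a constant $c$ with probability at least $0.995$. ∎

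### 4.2 Counting the sketches that fail at a point

For $u\in[0,1]^d$, let $I_j(u)=\{v\in[0,1]^d:\|v-u\|_\infty\le2^{-j}\}$.

**Definition 4.2.** A vector-valued function $g$ on $[0,1]^d$ is **$a$-calm at $u$** if $\operatorname{avg}_{I_j(u)}\|g-g(u)\|\le2^{-a/5}$ for all integers $j\ge a$.

If $\|u-w\|_\infty\le2^{-a-1}$, then $I_{a+1}(u)\subset I_a(w)$. If also $g$ is $a$-calm at both $u$ and $w$, averaging over $I_{a+1}(u)$ gives
$$\|g(u)-g(w)\|\le C2^{-a/5}. \tag{2}$$

Let $\mathcal N_a$ consist of the points $\gamma_i(w)$ with $w\in2^{-a-1}\mathbb Z^d\cap[0,1]^d$. It has at most $2^{(d+2)a}$ points when $a\ge2d$ and $2^a\ge V$. For each $x\in\Gamma$, fix a representation $x=\gamma_i(u)$ and a nearest grid parameter $w$, and put $\pi_ax=\gamma_i(w)$. Thus $\|x-\pi_ax\|\le C2^{-a}$.

**Lemma 4.3.** *Let $1\le\rho\le r$. Let $\gamma:[0,1]^d\to\mathbb R^m$ be a $C^\rho$ map with $\|\partial^\alpha\gamma\|\le K$ for $1\le|\alpha|\le\rho$, whose range spans a space of dimension at most $D$. Let $S$ be any random matrix satisfying (1). For every integer $a\ge C$ there are integers $a=a_0<\dots<a_\Lambda$, depending only on $a,d,\rho,D$, with*
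$$a_{\ell+1}\ge\big(1+\tfrac1{2d}\big)a_\ell,\qquad\Lambda\le C\lambda_\rho(D),$$
*and events $\mathcal E_\ell(u)$, determined by $S$, for $0\le\ell\le\Lambda$ and $u\in[0,1]^d$, such that:*

1. *$\mathbb P(\mathcal E_\ell(u))\le2^{-a_\ell/2}$;*
2. *for each $\ell$ there are at most $2^{da_\ell}$ distinct events $\mathcal E_\ell(u)$;*
3. *outside $\bigcup_\ell\mathcal E_\ell(u)$, the map $S\gamma$ is $a$-calm at $u$.*

Appendix A contains the proof. At each level, the number of events is polynomial in the inverse of their probability bound. The next lemma exploits this.

**Lemma 4.4.** *Let $1\le a=a_0<a_1<\cdots$ be integers. Let $\mathcal F_\ell$ be a family of at most $2^{4da_\ell}$ events, each of probability at most $2^{-a_\ell/4}$. In $B$ independent trials, the following holds with probability at least $1-2^{-a}$. For every $k$, every union of $k$ events from $k$ different families occurs in at most $Ck+C2^{-a/8}B$ trials.*

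*Proof.* Put $\kappa_\ell=8(4d+2)+3B2^{-a_\ell/8}$. By Chernoff's bound, a given event of $\mathcal F_\ell$ occurs at least $\kappa_\ell$ times with probability at most
$$\big(eB2^{-a_\ell/4}/\kappa_\ell\big)^{\kappa_\ell}\le2^{-a_\ell\kappa_\ell/8}\le2^{-(4d+2)a_\ell}.$$
The sum over all events is at most $\sum_\ell2^{-2a_\ell}\le2^{-a}$. It remains to add $\kappa_\ell$ over the $k$ levels. ∎

**Corollary 4.5.** *Take at most $2^a$ maps $\gamma$ as in Lemma 4.3, and independent copies $S_1,\dots,S_B$ of $S$. With probability at least $1-2^{-a}$, for all these maps and all $u$,*
$$\#\{b:S_b\gamma\text{ is not }a\text{-calm at }u\}\le C\lambda_\rho(D)+C2^{-a/8}B .$$

### 4.3 Repairing the sketches

In this section and the next, $h>0$ is below a small constant, and
$$\sigma=h^s,\qquad a=\lceil5\log(V/\sigma)\rceil .$$
We let $B$ be the least odd integer above $C_1a$, for a large constant $C_1$. The matrices $S_1,\dots,S_B$ are independent copies of the sketch of Lemma 4.1.

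This number of sketches does not depend on $m$, so all of them may fail at one point. Using more of them throughout would multiply the size of the whole network by $\lambda_r(m)$. The following lemma makes the cost additive.

**Lemma 4.6.** *With probability at least $3/4$ there is a network of size at most $Ca(V+a)\lambda_r(m)$ and depth at most $Ca$, with outputs $y_1(x),\dots,y_B(x)\in\mathbb R^d$, such that for every $x\in\Gamma$*
$$\|y_b(x)-S_b\pi_ax\|\le C\sigma\quad\text{for }90\%\text{ of the indices }b.$$

*Proof.* The **type** of a sketch $S$ is the list of all entries of the vectors $Sz$, $z\in\mathcal N_a$, rounded down to multiples of $\sigma$. Let $M=2^{(d+3)a}$. By (1) and $\|z\|\le KV$, the type has an entry outside $[-M,M]$ with probability at most $2^{-a}$. The number $T$ of remaining types satisfies
$$T\le(3M/\sigma)^{d|\mathcal N_a|}\le2^{2^{Ca}}.$$
Call one of these types **common** if its probability is at least $2^{-a}/T$. All the $S_b$ have common types, except with probability $B2^{1-a}$.

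Apply Lemma 4.3 to each chart $\gamma_i$, with $\rho=r$ and $D=m$, to get events $\mathcal E_\ell(i,u)$. For such an event $\mathcal E$ of level $\ell$, let $\mathcal E'$ be the event that the type $\tau$ of $S$ satisfies $\mathbb P(\mathcal E\mid\tau)>2^{-a_\ell/4}$. Markov's inequality gives $\mathbb P(\mathcal E')\le2^{-a_\ell/4}$.

Since $a_\ell$ grows geometrically, $2^{-a_\ell/4}<2^{-a}/T$ for $\ell>Ca$. At those levels $\mathcal E'$ contains no common type, so only $Ca$ levels matter. We now apply Lemma 4.4 to the events $\mathcal E'$. With probability at least $3/4$, all the $S_b$ have common types, and for every $(i,u)$
$$\#\Big\{b:S_b\in\bigcup_\ell\mathcal E'_\ell(i,u)\Big\}\le Ca+C2^{-a/8}B\le B/20. \tag{3}$$
Fix such an outcome.

For each $b$, apply Lemma 4.4 again, now to the law of $S$ conditioned on the type of $S_b$, and to the events $\mathcal E$ with $S_b\notin\mathcal E'$. We obtain sketches $S_{b,1},\dots,S_{b,n}$ of that type, with $n\le C\lambda_r(m)$, that have the following property. Whenever $b$ is not counted in (3) at $(i,u)$, the map $S_{b,k}\gamma_i$ is $a$-calm at $u$ for all but $n/16$ of the indices $k$.

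Let $x=\gamma_i(u)$ and $\pi_ax=\gamma_i(w)$. Then $90\%$ of the indices $b$ are counted in (3) at neither $u$ nor $w$. For these $b$ and for $7/8$ of the indices $k$, inequality (2) and the equality of types give
$$\|S_{b,k}x-S_b\pi_ax\|\le\|S_{b,k}(x-\pi_ax)\|+\|(S_{b,k}-S_b)\pi_ax\|\le C\sigma .$$
The network computes all the vectors $S_{b,k}x$, using $CBnV$ weights. It obtains $y_b$ by applying Lemma 3.4, with range $2M$, to each of the $d$ entries. This takes $CBna$ further weights and depth $Ca$. ∎

### 4.4 Computing the function from the sketches

**Lemma 4.7.** *Let $f\in\mathcal C^s(\Gamma)$ and fix a constant $C_2$. With probability at least $3/4$ there is a network $\Phi$ of size at most $CVh^{-d}a^2$ and depth at most $Ca$ with the following property. If $z\in\mathcal N_a$ and $\|y_b-S_bz\|\le C_2\sigma$ for $90\%$ of the indices $b$, then*
$$|\Phi(y_1,\dots,y_B)-f(z)|\le C\sigma .$$

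The network takes medians of local polynomial estimates, and needs neither a partition of unity nor an exact choice of chart. It is constructed in Appendix B.

### 4.5 Manifolds on which any few coordinates fail

Let $\theta(u)=(\cos2\pi u_1,\sin2\pi u_1,\dots,\cos2\pi u_d,\sin2\pi u_d)$ be the standard embedding of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ in $\mathbb R^{2d}$.

**Lemma 4.8.** *Let $\nu\in\{0,1\}$ and $t\ge2d$. There are integers $n\le t$ and $k\ge0$ with $k+1\ge c\lambda_{r-\nu}(t)$, a linear isometry $O:\mathbb R^{2d}\to\mathbb R^n$, and a smooth map $\gamma:\mathbb T^d\to\mathbb R^n$ such that:*

1. *$\|\partial^\alpha(\gamma-O\theta)\|\le1/(10d)$ for $|\alpha|\le r$;*
2. *given any $k$ coordinates of $\gamma$, every cube of side $1/8$ contains a cube of side at least $1/(8t)$ on which these coordinates are constant. If $\nu=0$, they vanish there.*

Appendix C contains the proof.

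**Remark 4.9.** Property 1 gives $\|\gamma(u)-\gamma(v)\|\ge3\operatorname{dist}(u,v)$. Hence the $4^d$ charts $u\mapsto\gamma(w+u/2)$, $w\in\{0,\frac14,\frac12,\frac34\}^d$, satisfy Definition 3.1 for all $K\ge K_0(d,r)$. The volume of the torus is at most $C$. Its reach is at least $c$ by Federer's criterion [12, Theorem 4.18], because a secant $y-x$ lies within $C\|y-x\|^2$ of the tangent space at $x$.

If $V\ge4^d$ and $t\le m/V$, we can place $V'=\lfloor V/4^d\rfloor$ copies of the torus in disjoint blocks of coordinates of $\mathbb R^m$. The copies are at distance at least 1 from each other, so their union belongs to $\mathcal M(m,V)$. Any set of fewer than $V'(k+1)$ coordinates meets some block in at most $k$ of them.

## 5 Specifying the required size of the network

We can now state the main result. Errors are measured in the uniform norm on $\Gamma$.

**Theorem 5.1.** *Let $0<\epsilon\le\frac12$.*

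*(a) For every $\Gamma\in\mathcal M(m,V)$ and $f\in\mathcal C^s(\Gamma)$ there is a network with error at most $\epsilon$, depth at most $C\log(V/\epsilon)$, and size at most*
$$CV\big(\epsilon^{-d/s}+\lambda_r(m)\big)\log^2(V/\epsilon).$$

*Suppose now that $K\ge K_0(d,r)$, $V\ge4^d$, $m\ge2dV$ and $\epsilon\le c$.*

*(b) There are $\Gamma\in\mathcal M(m,V)$ and a linear $f\in\mathcal C^s(\Gamma)$ such that every function with error at most $\epsilon$ depends on at least $cV\lambda_r(m/V)$ coordinates. In particular, every network with this error has at least this size.*

*(c) For every $L\ge1$ there are $\Gamma\in\mathcal M(m,V)$ and $f\in\mathcal C^s(\Gamma)$ such that every network of depth at most $L$ and error at most $\epsilon$ has size at least $cV\epsilon^{-d/s}/(L\log(V/\epsilon))$.*

We have $\lambda_r(m)\le C(\lambda_r(m/V)+\log V)$. At the depth in (a), the worst-case size is therefore $V(\epsilon^{-d/s}+\lambda_r(m))$ up to powers of $\log(V/\epsilon)$. No factor depending on $m$ is lost.

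*Proof.* (a) The conclusions of Lemmas 4.6 and 4.7 hold together with probability at least $1/2$. Compose the two networks. At $x\in\Gamma$ the result is within $C\sigma$ of $f(\pi_ax)$, and hence within $C\sigma$ of $f(x)$. Choose $h=c\epsilon^{1/s}$, so that $C\sigma\le\epsilon$ and $a\le C\log(V/\epsilon)$, and add the sizes.

(b) Use Remark 4.9 with $\nu=0$ and $t=m/V$. On each block take the linear function $c_1(O^Tx)_1$, and let $f$ be their sum. For small $c_1$ it belongs to $\mathcal C^s(\Gamma)$. On each torus, $f\ge c_1/2$ on the cube of side $1/8$ centered at $0$, and $f\le-c_1/2$ on the one centered at $(\frac12,0,\dots,0)$. Given fewer than $V'(k+1)$ coordinates, some torus has a point in each of these two cubes at which they all vanish. A function of those coordinates thus has error at least $c_1/2$.

(c) This is the usual VC argument [25]. Let $\Gamma$ consist of $V'$ copies of $\theta(\mathbb T^d)$, so that at most $2dV$ inputs are nonzero on $\Gamma$. Disjoint bumps of height $\pm2\epsilon$ and width $C\epsilon^{1/s}$ give functions in $\mathcal C^s(\Gamma)$ with arbitrary signs at $n\asymp V\epsilon^{-d/s}$ points. Suppose that networks of size $W\le n$ approximate all of them. There are at most $n^{CW}$ underlying graphs. With $\Delta=\min\{n,CWL\log2W\}$, Sauer's lemma gives $2^n\le n^{CW}(en/\Delta)^\Delta$. Hence $\Delta+W\log n\ge cn$, which is the claim. ∎

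At fixed accuracy, depth plays no role, and the bound $\log\log m$ needs no smoothness.

**Theorem 5.2.** *For all $V$ and $\epsilon\in(0,\frac12]$ there is a constant $C_{\epsilon,V}$, independent of $m$, such that a network with one hidden layer attains error $\epsilon$:*

*(a) with size $C_{\epsilon,V}\lambda_r(m)$, if $\Gamma\in\mathcal M(m,V)$ and $f\in\mathcal C^s(\Gamma)$;*

*(b) with size $C_{\epsilon,V}\log\log(m+3)$, if $\Gamma$ is any subset of the unit ball that can be covered by $Vt^{-d}$ balls of radius $t$ for each $t\in(0,1]$, and $f:\Gamma\to[-1,1]$ is 1-Lipschitz.*

*Proof.* (a) Extend $f$ to a $C$-Lipschitz function $\mathbb R^m\to[-1,1]$. Let $P$ project onto the span of a $c\epsilon$-net of $\Gamma$, so that $|f(x)-f(Px)|\le\epsilon/4$ on $\Gamma$. On the ball of radius $KV$ in that span, approximate $f$ to within $\epsilon/4$ by a sum $F$ of clipped affine functions. By the Arzelà–Ascoli theorem, the number of terms, the supremum and the Lipschitz constant of $F$ can all be bounded by some $M=M(\epsilon,V)\ge1$.

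Put $\delta=\epsilon/(18M)$ and $U=PR^TR$, with $R$ from Lemma 3.5. For large $k$, the matrix $U/2$ satisfies (1), and $\mathbb P(\|Uz-Pz\|>\delta)\le\delta/2$ whenever $\|z\|\le2KV$. Choose $a$ large in terms of $\delta$ and $V$, and take $B\asymp C_{\epsilon,V}\lambda_r(m)$ independent copies of $U$. We use Corollary 4.5 and (2), together with Hoeffding's inequality at the points of $\mathcal N_a$. They give an outcome in which, for every $x\in\Gamma$,
$$\|U_bx-Px\|\le\|U_b(x-\pi_ax)\|+\|(U_b-P)\pi_ax\|+\|\pi_ax-x\|\le3\delta$$
for all but a fraction $3\delta$ of the indices $b$. So $B^{-1}\sum_bF(U_bx)$ is within $9\delta M=\epsilon/2$ of $F(Px)$. This function is a network with one hidden layer and size $O(BMk)$.

(b) Only Lemma 4.3 must be replaced. Let $a_\ell=2^\ell a$, and let $\Lambda$ be the first index with $2^{a_\Lambda/2}\ge m$, so that $\Lambda\le C\log\log(m+3)$. Let $x^{(\ell)}$ be the center nearest to $x$ in a fixed cover of radius $2^{-a_\ell}$. For $S=U/2$, use the events
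$$\{\|S(x^{(\ell+1)}-x^{(\ell)})\|>2^{-a_\ell/2}\}\quad(\ell<\Lambda),\qquad\{\|S\|>2^{a_\Lambda/2}\}.$$
For large $a$, (1) bounds their probabilities by $2^{-a_\ell/2}$. Level $\ell$ contains at most $V^22^{3da_\ell}$ events, so Lemma 4.4 applies. Outside the events attached to $x$ we have $\|S(x-x^{(0)})\|\le C2^{-a/2}$. Now argue as in (a), with $x^{(0)}$ in place of $\pi_ax$. ∎

We next count coordinates alone. A set $J\subset\{1,\dots,m\}$ **$\epsilon$-determines** $\Gamma$ if any two points of $\Gamma$ that agree on $J$ are within distance $\epsilon$. We set $1/0=\infty$.

**Theorem 5.3.** *Let $0\le\epsilon\le\frac12$, and put $\kappa(t)=\lambda_r(t)+\lambda_{r-1}(\min\{t,1/\epsilon\})$.*

*(a) Every $\Gamma\in\mathcal M(m,V)$ is $\epsilon$-determined by at most $CV(\kappa(m)+\log V)$ coordinates. For $\epsilon=0$, they can be chosen so that the projection onto them is a bi-Lipschitz embedding of $\Gamma$.*

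*(b) If $K\ge K_0(d,r)$, $V\ge4^d$, $m\ge2dV$ and $\epsilon\le c$, then some $\Gamma\in\mathcal M(m,V)$ requires at least $cV\kappa(m/V)$ coordinates.*

Appendix D contains the proof.

**Remark 5.4.** For $d>2r$ the rectifiers are essential, even when $f$ is linear. Let $m=2dq$, and let $i(j)$ take each value in $\{1,\dots,2d\}$ exactly $q$ times. Take $m$ bumps $\chi_j$ of height 1 on disjoint cubes of side $\asymp m^{-1/d}$ that avoid $0$ and $(\frac12,0,\dots,0)$. With $H=cm^{1/2-r/d}$, the torus with coordinates $q^{-1/2}(\theta_{i(j)}+H\chi_j)$ has property 1 of Lemma 4.8.

Suppose that $\beta+\sum_{j\in J}w_j(\theta_{i(j)}+H\chi_j)$ approximates the function $f$ from the proof of Theorem 5.1(b) to within $c_1/4$. Its values at the two avoided points force $w=\max|w_j|\ge c/|J|$. Across the corresponding bump it changes by at least $w(H-2|J|)$, and this must stay bounded. So an affine approximation needs $cm^{1/2-r/d}$ weights, while one hidden layer needs $O(\log\log m)$.

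**Remark 5.5.** The dependence on $m$ is a feature of the uniform norm. For a fixed $x$, Markov's and Hoeffding's inequalities show that the unrepaired values $y_b=S_bx$ meet the hypothesis of Lemma 4.7, with $z=\pi_ax$, with probability at least $1-\sigma^2$. Clip the output and apply Fubini's theorem. For any probability measure $\mu$ on $\Gamma$, this gives $L_2(\mu)$ error $\epsilon$ with size $CV\epsilon^{-d/s}\log^2(V/\epsilon)$, in every dimension.

## 6 Conclusions

The ambient term in the size of a network on a manifold of bounded geometry is $\lambda_r(m)$. It is bounded below the Sobolev threshold $d=2r$, and unbounded from the threshold on. The obstruction is a lack of information in any small set of coordinates, so no architecture avoids it. Exact embedding obeys the same law with one derivative fewer.

Our notion of size counts weights, or equivalently arithmetic operations. It does not count bits, since naming one input takes $\log m$ of them. The weights can grow with $m$, as they do in [23]. Like the network of [23], ours is constructed from $\Gamma$ and $f$, and we make no claim that training finds it.

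The bounds of Theorem 5.1 still differ by powers of $\log(V/\epsilon)$, and those of Theorem 5.3 by a term $V\log V$. We also do not know whether the additive bound of Theorem 5.1(a) can be attained at a depth independent of $\epsilon$.

## Appendix A. Proof of Lemma 4.3

Let $g=S\gamma$. Choose a finite $p\ge2$ with $1/p\ge1/2-(\rho-1)/d$ as follows: $p>d$ if $d<2\rho$, $p=d$ if $d=2\rho$, and $p=2$ if $d>2\rho$.

For a dyadic cube $Q\subset[0,1]^d$, let $Q^*=3Q\cap[0,1]^d$ and $M_Q=(\operatorname{avg}_{Q^*}\|Dg\|^p)^{1/p}$. The box $Q^*$ has comparable sides, each at most 1. The rescaled Sobolev inequality therefore gives
$$M_Q^2\le C\sum_{1\le|\alpha|\le\rho}\operatorname{avg}_{Q^*}\|S\partial^\alpha\gamma\|^2 .$$
The constants in this inequality and in the Poincaré inequality do not depend on the dimension of the target. By (1), $\mathbb EM_Q^2\le C$.

Given $a_\ell$ and $u$, take a dyadic cube $Q\ni u$ of side $2^{-a_\ell}$, and put $\mathcal E_\ell(u)=\{M_Q>2^{a_\ell/2}\}$. There are at most $2^{da_\ell}$ such events, each of probability at most $C2^{-a_\ell}\le2^{-a_\ell/2}$.

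Let $g_j$ be the mean of $g$ on $I_j(u)$, and let $\omega_j=\operatorname{avg}_{I_j(u)}\|g-g_j\|$. For $j\ge a_\ell$ we have $I_j(u)\subset Q^*$. Outside $\mathcal E_\ell(u)$, the inequalities of Poincaré and Hölder give
$$\omega_j\le C2^{-j}\operatorname{avg}_{I_j(u)}\|Dg\|\le C2^{-j}2^{(j-a_\ell)d/p}M_Q\le C2^{-a_\ell/2}\,2^{(j-a_\ell)(d/p-1)} .$$
We sum this over a block of scales that is as long as the exponent allows.

- If $d<2\rho$, then $d/p<1$ and $\sum_{j\ge a}\omega_j\le C2^{-a/2}$. We take $\Lambda=0$.
- If $d=2\rho$, we put $a_{\ell+1}=\lceil2^{a_\ell/4}\rceil$.
- If $d>2\rho$, we put $a_{\ell+1}=\lceil(1+\frac1{2d})a_\ell\rceil$.

In the last two cases, $\sum_{a_\ell\le j<a_{\ell+1}}\omega_j\le C2^{-a_\ell/4}$. In these cases let $\Lambda$ be the first index with $2^{a_\Lambda/2}\ge D$. Then $\Lambda\le C\lambda_\rho(D)$. For $d=2\rho$ this follows from $a_{\ell+2}\ge2^{a_\ell}$, and for $d>2\rho$ it follows from geometric growth.

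Still in these two cases, we redefine the last event as $\mathcal E_\Lambda(u)=\{\|S|_H\|>2^{a_\Lambda/2}\}$, where $H$ is the span of the range of $\gamma$. By (1), its probability is at most $D2^{-a_\Lambda}\le2^{-a_\Lambda/2}$. Outside it, $\|Dg\|\le C2^{a_\Lambda/2}$ everywhere, so $\sum_{j\ge a_\Lambda}\omega_j\le C2^{-a_\Lambda/2}$.

In all three cases, $\sum_{j\ge a}\omega_j\le C2^{-a/4}$ outside $\bigcup_\ell\mathcal E_\ell(u)$. Finally, $\|g_{j+1}-g_j\|\le C\omega_j$ and $g_j\to g(u)$. So for $j\ge a$ and large $a$,
$$\operatorname{avg}_{I_j(u)}\|g-g(u)\|\le C2^{-a/4}\le2^{-a/5}.\qquad∎$$

## Appendix B. Proof of Lemma 4.7

Let $x^1,\dots,x^n\in\Gamma$ be an $h$-net, with $n\le CVh^{-d}\le2^{Ca}$. For each $j$, fix a chart $\gamma$ whose image contains all points of $\Gamma$ at distance less than $1/K$ from $x^j=\gamma(u_j)$. Let $P_j(\xi)$ be the Taylor polynomial of degree $r-1$ of $\gamma(u_j+\xi)-x^j$. Let $F_j(\xi)$ be the Taylor polynomial of degree $\lceil s\rceil-1$ of $f(\gamma(u_j+\xi))$.

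A point $z\in\Gamma$ with $\|z-x^j\|<1/K$ equals $\gamma(u_j+\xi)$ with $\|\xi\|\le K\|z-x^j\|$, and
$$z-x^j=P_j(\xi)+\zeta,\qquad\|\zeta\|\le C\|\xi\|^r,\qquad|f(z)-F_j(\xi)|\le C\|\xi\|^s. \tag{4}$$
Call $S$ **faithful** for $(j,z)$ if:

1. $c\|z-x^j\|\le\|S(z-x^j)\|\le C\|z-x^j\|$;
2. the square matrix $SD\gamma(u_j)$ has an inverse of norm at most $C$, and $\|S\partial^\alpha\gamma(u_j)\|\le C$ for $1\le|\alpha|<r$;
3. $\|S\zeta\|\le C\|\zeta\|$, in case $\|z-x^j\|<1/K$.

By Lemma 4.1 and Markov's inequality, this has probability at least $0.95$. There are at most $2^{Ca}$ pairs $(j,z)$ with $z\in\mathcal N_a$. So with probability at least $3/4$, for each pair, $90\%$ of the $S_b$ are faithful. Fix such an outcome.

Suppose that $S_b$ satisfies condition 2 for $j$. Let $Q$ be the Taylor polynomial of degree $r-1$, at $0$, of the local inverse of $S_bP_j$. Its coefficients are universal polynomials in the coefficients of $S_bP_j$ and the entries of $(S_bD\gamma(u_j))^{-1}$, so they are bounded. Hence
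$$\|Q(S_bP_j(\xi))-\xi\|\le C\|\xi\|^r\qquad(\|\xi\|\le1). \tag{5}$$
Let $q_{j,b}$ be a network of size and depth $Ca$ that approximates $F_j\circ Q$ to within $\sigma$ on $[-1,1]^d$. If condition 2 fails, let $q_{j,b}=0$. Define
$$G_j=\operatorname{median}_b\,q_{j,b}(y_b-S_bx^j),\qquad\Delta_j=\operatorname{median}_b\|y_b-S_bx^j\|_1,$$
$$\Phi=\max_j\Big[\operatorname{clip}_1(G_j)-\frac2h\operatorname{rect}(\Delta_j-Ah)\Big],$$
with a constant $A$ chosen below. This network has size at most $Cna^2$ and depth at most $Ca$.

Let $z$ and $y_b$ be as in the lemma. For each $j$, $80\%$ of the indices $b$ are both faithful and accurate. Since $\sigma\le h$, condition 1 gives
$$c\|z-x^j\|-Ch\le\Delta_j\le C\|z-x^j\|+Ch .$$
Choose $A$ so that $\Delta_j\le Ah$ whenever $\|z-x^j\|\le h$.

Now suppose that $\Delta_j\le(A+1)h$. Then $\|z-x^j\|\le Ch<1/K$. For the same $80\%$ of the indices, $y_b-S_bx^j=S_bP_j(\xi)+O(\sigma)$ by (4) and condition 3. This vector lies in $[-1,1]^d$, since $h$ is small. By (4) and (5), $|G_j-f(z)|\le C\sigma$.

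Thus every term of the maximum with $\Delta_j\le(A+1)h$ is at most $f(z)+C\sigma$. Every other term is at most $-1\le f(z)$. The term of a net point within $h$ of $z$ is at least $f(z)-C\sigma$. ∎

## Appendix C. Proof of Lemma 4.8

Put $\rho=r-\nu\ge1$. If $d<2\rho$, take $k=0$ and $\gamma=\theta$. Otherwise, start from a large constant integer $a_1$ and define
$$b_\ell=(d+4)a_\ell,\qquad Z_\ell=\{b_\ell\}\qquad\text{if }d>2\rho,$$
$$b_\ell=a_\ell+1+2^{(d+4)a_\ell},\qquad Z_\ell=\{a_\ell+2,\dots,b_\ell\}\qquad\text{if }d=2\rho,$$
and $a_{\ell+1}=(r+2)b_\ell$ in both cases.

Let $\chi$ be a smooth function that equals 1 on $[-1,1]^d$ and is supported in $(-2,2)^d$. The cutoff
$$\phi_\ell(\xi)=|Z_\ell|^{-1}\sum_{j\in Z_\ell}\chi(2^j\xi)$$
equals 1 for $\|\xi\|_\infty\le2^{-b_\ell}$ and is supported in $\|\xi\|_\infty<2^{-a_\ell-1}$.

Let $\Omega_\ell$ be the set of cosets of $2^{-a_\ell}\mathbb Z^d$ in $2^{-b_\ell}\mathbb Z^d$. For $\omega\in\Omega_\ell$ and a $\mathbb Z^d$-periodic function $g$, put
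$$T_\omega g(u)=g(u)-\sum_{z\in\omega}\phi_\ell(u-z)\big(g(u)-\nu g(z)\big).$$
The summands have disjoint supports. Near each $z\in\omega$, the function $T_\omega g$ equals the constant $\nu g(z)$. Although this changes $g$ a great deal, it changes it very little on average over $\omega$.

**Proposition C.1.** *If $\|g\|_{C^r}\le2^{a_\ell}$, then $\|T_\omega g\|_{C^r}\le2^{a_{\ell+1}}$, and for all $u$ and $|\alpha|\le r$*
$$\operatorname{avg}_{\omega\in\Omega_\ell}|\partial^\alpha(T_\omega g-g)(u)|^2\le C2^{-2a_\ell}.$$

*Proof.* We drop the index $\ell$. By the Leibniz rule, the derivatives up to order $r$ of $\chi(2^j(u-z))(g(u)-\nu g(z))$ are at most $C2^{a+j\rho}$. For $\nu=1$ this uses the bound $|g(u)-g(z)|\le C2^{a-j}$ on the support. The first claim follows.

A sum of distinct numbers $2^{j\rho}$ is at most twice its largest term. Therefore
$$|\partial^\alpha(T_\omega g-g)(u)|^2\le\frac{C2^{2a}}{|Z|^2}\sum_{j\in Z}2^{2j\rho}\,\#\{z\in\omega:\|u-z\|_\infty<2^{1-j}\}.$$
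For $j\le b$, the last factor has average at most $C2^{(a-j)d}$ over $\omega$. So the average of the left side is at most
$$C2^{(d+2)a}|Z|^{-2}\sum_{j\in Z}2^{j(2\rho-d)} .$$
This is at most $C2^{(d+2)a-b}$ if $d>2\rho$, and it equals $C2^{(d+2)a}/|Z|$ if $d=2\rho$. Both expressions equal $C2^{-2a}$. ∎

We now prove the lemma. Put $b_0=0$, and let $k\ge0$ be the largest index with $2d\cdot2^{db_k}\le t$. For $\ell\ge1$ we have $b_{\ell+1}\le Cb_\ell$ if $d>2\rho$, and $b_{\ell+1}\le2^{2^{b_\ell}}$ if $d=2\rho$. So $t<2d\cdot2^{db_{k+1}}$ implies $\lambda_\rho(t)\le C(k+1)$.

Let $\Omega=\Omega_1\times\dots\times\Omega_k$. For $0\le\ell\le k$, define
$$\gamma^{(\ell)}=|\Omega|^{-1/2}\big(T_{\omega_\ell}\cdots T_{\omega_1}\theta_i\big)_{i\le2d,\ \omega\in\Omega},\qquad\gamma=\gamma^{(k)}.$$
The number of coordinates is $n=2d\prod_\ell2^{d(b_\ell-a_\ell)}\le2d\cdot2^{db_k}\le t$. Also $\gamma^{(0)}=O\theta$ for a linear isometry $O$. By induction, Proposition C.1 applies at every stage and gives $\|\partial^\alpha(\gamma^{(\ell)}-\gamma^{(\ell-1)})\|\le C2^{-a_\ell}$. Summing over $\ell$ proves property 1, for large $a_1$.

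For property 2, take coordinates $j_1,\dots,j_k$ and a cube $Q_0$ of side $1/8$. Say that a function is *flat* on a cube if it is constant there, with value zero in case $\nu=0$. We find nested cubes $Q_\ell$ of half-side $2^{-b_\ell}$, for $1\le\ell\le k$, on which the coordinates $j_1,\dots,j_\ell$ of $\gamma^{(\ell)}$ are flat.

Suppose that $Q_{\ell-1}$ has been found. Its half-side is at least $2^{1-a_\ell}$. Let $\omega\in\Omega_\ell$ be the coset that coordinate $j_\ell$ uses at stage $\ell$. Center $Q_\ell$ at a point of $\omega$ within $2^{-a_\ell-1}$ of the center of $Q_{\ell-1}$, in the maximum norm. Coordinate $j_\ell$ is then flat on $Q_\ell$, by the definition of $T_\omega$.

For any $\omega'\in\Omega_\ell$ and $u\in Q_\ell$, the value $T_{\omega'}g(u)$ involves only values of $g$ within $2^{-a_\ell-1}$ of $u$, hence only values on $Q_{\ell-1}$. If $g$ is flat there, then $T_{\omega'}g=g$ on $Q_\ell$. So the earlier coordinates remain flat.

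The last cube has side $2^{1-b_k}\ge1/t$, or side $1/8$ if $k=0$. ∎

## Appendix D. Proof of Theorem 5.3

We first show that a majority of the sketches preserves every secant.

**Proposition D.1.** *Let $\Gamma\in\mathcal M(m,V)$ span a space of dimension at most $D$. Take $B\ge C(\lambda_{r-1}(D)+\log V)$ independent sketches from Lemma 4.1. With probability at least $3/4$, for all $x,y\in\Gamma$, at least half of them satisfy $\|S_b(x-y)\|\ge c\|x-y\|$.*

*Proof.* Let $a=\lceil\log(dV)\rceil+a_*$, for a large constant integer $a_*$. Apply Corollary 4.5 twice with $\rho=r-1$: to the maps $\partial_l\gamma_i$ with parameter $a$, and to the maps $\gamma_i$ with parameter $10a$. Apply also Hoeffding's inequality to the secants of $\mathcal N_{10a}$ and to the tangent spaces at its grid parameters. With probability at least $3/4$, both of the following hold:

- At each $(i,u)$, all $d+1$ calmness properties hold for $95\%$ of the indices $b$.
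- On each of these secants and tangent spaces, the lower bound of Lemma 4.1 holds for $90\%$ of the indices $b$.

Suppose first that $\|x-y\|\ge2^{-a-1}/K$. By (2), for $70\%$ of the indices,
$$\|S_b(x-y)\|\ge c\|\pi_{10a}x-\pi_{10a}y\|-C2^{-2a}\ge\tfrac c2\|x-y\|.$$

Otherwise $x=\gamma_i(u)$ and $y=\gamma_i(v)$ for one chart, and we may assume that $0<\|u-v\|_\infty<2^{-a-1}$. Let $w$ be a grid parameter nearest to $u$. For $75\%$ of the indices, the partial derivatives of $g=S_b\gamma_i$ are $a$-calm at $u,v,w$, and $A=Dg(w)$ satisfies $\|A\xi\|\ge c\|\xi\|$.

Put $F(\xi)=g(\xi)-A\xi$. By calmness and (2), the averages of $\|DF\|$ over $I_j(u)$ and $I_j(v)$ are at most $C2^{-a/5}$ for all $j\ge a$. Choose $j\ge a$ with $2^{-j-2}<\|u-v\|_\infty\le2^{-j-1}$, and consider the two chains
$$I_j(u)\supset I_{j+1}(u)\supset I_{j+2}(u)\supset\cdots,\qquad I_j(u)\supset I_{j+1}(v)\supset I_{j+2}(v)\supset\cdots.$$
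By the Poincaré inequality, the means of $F$ over consecutive boxes of indices $l$ and $l+1$ differ by at most $C2^{-l}2^{-a/5}$. Summing along both chains gives $\|F(u)-F(v)\|\le C2^{-a/5}\|u-v\|$. For large $a_*$, it follows that $\|g(u)-g(v)\|\ge\frac c2\|u-v\|$. Since $\|x-y\|\le C\|u-v\|$, this proves the proposition. ∎

*Proof of Theorem 5.3(a).* We let $J$ be the set of nonzero columns of $S_1,\dots,S_B$, so that $|J|\le CVB$. For $\epsilon=0$, the claim is Proposition D.1 with $D=m$.

For $\epsilon>0$, let $a=\lceil C_3\log(V/\epsilon)\rceil$ with $C_3$ large. Let $P$ project onto the span of $\mathcal N_a$ together with the subspace of Lemma 3.3. Then $P\Gamma$ contains $\mathcal N_a$ and satisfies Definition 3.1 with $2K$ in place of $K$. It spans a space of dimension $D\le\min\{m,(V/\epsilon)^C\}$, so $\lambda_{r-1}(D)\le C(\kappa(m)+\log V)$.

Take $B=\lceil C(\kappa(m)+\log V)\rceil$ sketches for $P\Gamma$. They satisfy (1) on all of $\mathbb R^m$. With positive probability, Proposition D.1 holds for $P\Gamma$, and Corollary 4.5 holds for the original charts, with $\rho=r$ and at most $B/20$ exceptions at each point.

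Let $x,y\in\Gamma$ agree on $J$. Some $S_b$ satisfies the lower bound for $\pi_ax-\pi_ay$ and is calm at the parameters of $x$, $y$, $\pi_ax$ and $\pi_ay$. Since $S_bx=S_by$, inequality (2) gives
$$c\|\pi_ax-\pi_ay\|\le\|S_b(\pi_ax-\pi_ay)\|\le C2^{-a/5}.$$
Hence $\|x-y\|\le C2^{-a/5}\le\epsilon$. ∎

*Proof of Theorem 5.3(b).* We use Remark 4.9 twice. First take $\nu=0$ and $t=m/V$. As in the proof of Theorem 5.1(b), any set of fewer than $cV\lambda_r(m/V)$ coordinates agrees at two points at distance at least 1.

Next take $\nu=1$ and $t=\min\{m/V,1/(8\epsilon)\}$. Any set of fewer than $cV\lambda_{r-1}(t)$ coordinates is constant on a cube of side at least $1/(8t)$ in one of the tori. The image of this cube has diameter at least $3/(8t)>\epsilon$.

The larger of the two bounds is at least $cV\kappa(m/V)$. ∎
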